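\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convD}{\rightsquigarrow}
\allowdisplaybreaks

\begin{document}
\title{The Detection Boundary for Instrumental Variable Quantile Regressions with Weak and Few Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for instrumental variable quantile regressions with a fixed number $J$ of large clusters, some of which have weak instruments. The gradient wild bootstrap Wald tests of Wang and Zhang (2024a) have asymptotic size at most $\alpha+2^{1-J}$, and they detect distant local alternatives if at least $1+\log_2(1/\alpha)$ clusters are strong. Under the same assumptions, we combine a weighted gradient wild bootstrap with a check that the clusters agree with one another. The resulting test has asymptotic size at most $\alpha$ and needs only two strong clusters, however small $\alpha$ is, and over a continuum of quantiles. We further determine how distant an alternative must be. If the clusters have strengths $q_{(1)}\geq\cdots\geq q_{(J)}$, the test detects local alternatives of order $M$ times the noise level, where $\prod_{j\geq2}(1+M^2q_{(j)}^2)=\alpha^{-2}$. No valid test can improve this guarantee by more than a factor that is free of $J$, $\alpha$, and the strengths. In particular, one strong cluster is not enough for any test. Last, a variant of the test controls size when all clusters are weak and still has power with two strong ones.
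\end{abstract}

\section{Introduction}

The instrumental variable quantile regression (IVQR) of Chernozhukov and Hansen (2006) is a standard tool for measuring the distributional effects of an endogenous variable. It is often run on data that fall into a few large clusters, such as states or sectors, and the instrumental variables (IVs) may be strong in some of these clusters and useless in others. Wang and Zhang (2024a, hereafter WZ) develop gradient wild bootstrap Wald tests for this situation. Their main results, Theorems 3.1 and 3.2, concern $J$ clusters of which $J_s\geq1$ are strong. They show that the limiting null rejection probability is within $2^{1-J}$ of the nominal level $\alpha$, and that power tends to one against distant local alternatives if
\begin{align}\label{eq:count}
J_s\geq 1+\log_2(1/\alpha).
\end{align}
This means five strong clusters at the 10\% level, six at 5\%, and eight at 1\%.

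These results leave three questions open. First, it is not known whether \eqref{eq:count} is a feature of the testing problem or only of the tests. Second, a count of strong clusters does not say how distant an alternative must be, nor how a few very strong clusters compare with many faint ones. Third, the size bound exceeds the nominal level, and by most when the clusters are fewest. With $J=5$ and $\alpha=10\%$, it is 16.25\%.

This paper addresses all three. Let $q_{(1)}\geq\cdots\geq q_{(J)}\geq0$ be the ordered identification strengths of the clusters, measured by their Jacobians, and let $\sigma$ be the noise level of the cluster scores. Define $M_\alpha(q)$ as the positive solution $M$ of
\begin{align}\label{eq:boundary}
\prod_{j=2}^J\left(1+M^2q_{(j)}^2\right)=\frac1{\alpha^2},
\end{align}
where the product omits the strongest cluster. Under the assumptions that WZ use for size control, we construct a test with asymptotic size at most $\alpha$ whose limiting type II error at the local parameter $\mu(\cdot)$ is at most
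\begin{align*}
8\exp\left(-c\,\frac{\sup_\tau\mu^2(\tau)}{\sigma^2M_\alpha^2(q)}\right)
\end{align*}
for an absolute constant $c>0$. The test is not told $q$ or $\sigma$. Because $M_\alpha(q)$ is finite as soon as $q_{(2)}>0$, condition \eqref{eq:count} is replaced by $J_s\geq2$. We prove a matching lower bound for all tests based on the full sample, so $\sigma M_\alpha(q)$ is the minimax detection boundary up to a constant that depends only on the range of quantiles. We also show that the tests of WZ do lack power when $J_s$ is small, and that their rejection regions can be enlarged to reach $J_s=2$ without any change in their size bounds.

Our results are connected to three lines of work. The first uses sign changes with a fixed number of clusters. Canay, Romano, and Shaikh (2017) apply them to cluster-level estimators, and Hagemann (2023) extends this approach to quantile processes. Both require identification in every cluster. Canay, Santos, and Shaikh (2021) interpret the wild bootstrap as a sign-change test. Wang and Zhang (2024b) and WZ carry this interpretation to IV models with weak clusters, the latter through the gradient bootstrap of Hagemann (2017). In all these methods a cluster can at most halve the $p$-value, which is the source of \eqref{eq:count}. Halkiewicz (2026) meets the same obstacle in fixed-effect regressions. We keep sign changes for the case in which identification is spread over many clusters, where we show that they are rate optimal, and add a second statistic for the remaining cases.

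The second line uses the normality of cluster-level statistics in addition to their symmetry. The $t$-test of Ibragimov and M\"uller (2010) is valid with two or more clusters. It concerns a scalar parameter that is strongly identified in each cluster used. P\"otscher and Preinerstorfer (2025) study when size-controlling critical values exist for robust tests in heteroskedastic linear regressions. The closest precedent for our threshold is Kojevnikov and Song (2023), who show for a scalar mean that one large cluster does not permit consistent discrimination and that two do. Our lower bound adapts their device of a vanishing common shock. Relative to these papers, we allow the strong clusters to be unknown, we treat an entire quantile process with unrestricted covariance kernels, and we obtain the order of the detection boundary for every profile of strengths.

The third line concerns e-values, that is, nonnegative statistics whose null expectation is at most one. We borrow from Wasserman, Ramdas, and Balakrishnan (2020) the idea of fitting the alternative on one part of the data and evaluating it on the rest, and from Vovk and Wang (2021) the averaging of e-values. For i.i.d.\ normal data with unknown variance, Wang and Ramdas (2025) show that evidence accumulates at the rate $\frac12\log(1+\mu^2/\sigma^2)$ per observation and that a polynomial dependence on $1/\alpha$ is unavoidable. Equation \eqref{eq:boundary} is a counterpart of these facts for clusters of unequal strength and unequal variance.

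Section \ref{sec:setup} describes the model and the test. Section \ref{sec:main} gives the assumptions, some examples, and the asymptotic results. The proofs are in the appendices, with the technical lemmas at the end.

\textbf{Notation.} We write $[J]=\{1,\ldots,J\}$, $\GG=\{-1,1\}^J$, and $\iota=(1,\ldots,1)$. The Euclidean norm is $\|\cdot\|_2$. For a scalar or vector function $x$ on the set $\Upsilon$ of quantile indexes, $\|x\|=\sup_{\tau\in\Upsilon}\|x(\tau)\|_2$. The entries of $q\in\RR^J$ in decreasing order are $q_{(1)},\ldots,q_{(J)}$. The standard normal distribution function and density are $F_N$ and $f_N$, and $z_\tau=F_N^{-1}(\tau)$. Weak convergence, denoted by $\convD$, is with respect to $\|\cdot\|$, and probabilities are outer probabilities where needed.

\section{Setup, Estimation, and Inference Procedure}\label{sec:setup}

\subsection{Setup}
We use the model of WZ. There are $J\geq2$ clusters of sizes $n_1,\ldots,n_J$, and $n=\sum_jn_j$. For unit $i$ of cluster $j$, the observation $D_{i,j}=(y_{i,j},X_{i,j},W_{i,j},Z_{i,j})$ consists of an outcome, a scalar endogenous regressor, controls, and excluded instruments. For a compact set $\Upsilon\subset(0,1)$,
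\begin{align}\label{eq:model}
\PP\left(y_{i,j}\leq X_{i,j}\beta_n(\tau)+W_{i,j}^\top\gamma_n(\tau)\mid W_{i,j},Z_{i,j}\right)=\tau,\qquad\tau\in\Upsilon.
\end{align}
Let $\beta_n(\tau)=\beta_0(\tau)+\mu(\tau)/r_n$, where $r_n$ is the rate of convergence of the scores, which need not be known. At a level $\alpha\in(0,1/2]$, we test
\begin{align*}
\mathcal H_0:\|\mu\|=0\qquad\text{against}\qquad\mathcal H_{1,n}:\|\mu\|>0.
\end{align*}
The average over cluster $j$ is denoted by $\PP_{n,j}$ and its expectation by $\overline\PP_{n,j}$. Estimated functions are held fixed when this expectation is taken.

\subsection{Estimation}
Let $\Phi_{i,j}(\tau)\in\RR^{d_\phi}$ and $V_{i,j}(\tau)\geq0$ be instruments and weights built from $(W_{i,j},Z_{i,j})$, with estimators $\hat\Phi_{i,j}(\tau)$ and $\hat V_{i,j}(\tau)$. Define
\begin{align*}
\hat f_\tau(D_{i,j},b,r)=\left(\tau-1\{y_{i,j}\leq X_{i,j}b+W_{i,j}^\top r\}\right)\hat\Phi_{i,j}(\tau)\hat V_{i,j}(\tau),
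\end{align*}
and define $f_\tau$ in the same way without hats. As in WZ, $\hat\gamma^r(\tau)$ is the coefficient of $W_{i,j}$ in the $\hat V_{i,j}(\tau)$-weighted quantile regression of $y_{i,j}-X_{i,j}\beta_0(\tau)$ on $W_{i,j}$ and $\hat\Phi_{i,j}(\tau)$. Put
\begin{align*}
\hat s_j(x,\tau)=\sqrt{n_j/n}\;\PP_{n,j}\hat f_\tau\left(D_{i,j},\beta_0(\tau)+x,\hat\gamma^r(\tau)\right).
\end{align*}
The null-imposed gradient of cluster $j$ and its estimated Jacobian are
\begin{align*}
\hat S_j(\tau)=\hat s_j(0,\tau),\qquad\hat Q_j(\tau)=\frac{\hat s_j(-h_n,\tau)-\hat s_j(h_n,\tau)}{2h_n}.
\end{align*}
We stack them over $j$ into $\hat S(\tau),\hat Q(\tau)\in\RR^{Jd_\phi}$. The estimator $\hat Q_j$ is the usual numerical derivative (Newey and McFadden, 1994). Its step may be any, possibly random, sequence with
\begin{align}\label{eq:step}
h_n=o_p(1)\qquad\text{and}\qquad(r_nh_n)^{-1}=O_p(1).
\end{align}
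Lemma \ref{lem:expand} shows that $h_n=\|\hat S\|^{1/2}$ always qualifies, so \eqref{eq:step} does not restrict the model.

The estimated strength of cluster $j$, its weight, and its one-step estimator of $\beta_n(\tau)-\beta_0(\tau)$ are
\begin{align}\label{eq:qY}
\hat q_j=\inf_{\tau\in\Upsilon}\|\hat Q_j(\tau)\|_2,\qquad\hat\pi_j=\frac{\hat q_j^2}{\|\hat q\|_2^2},\qquad\hat Y_j(\tau)=\frac{\hat Q_j^\top(\tau)\hat S_j(\tau)}{\|\hat Q_j(\tau)\|_2^2},
\end{align}
with $\hat Y_j\equiv0$ if $\hat q_j=0$. The pooled version is $\hat Y_0(\tau)=\hat Q^\top(\tau)\hat S(\tau)/\|\hat Q(\tau)\|_2^2$.

\subsection{Inference Procedure}\label{sec:procedure}
For $q\in[0,\infty)^J$ and $t\geq0$, let
\begin{align*}
I_q(t)=\frac12\sum_{j=2}^J\log\left(1+t^2q_{(j)}^2\right).
\end{align*}
If $q_{(2)}>0$ and $a\in(0,1)$, then $M_a(q)$ is the unique solution of $I_q(t)=\log(1/a)$, in line with \eqref{eq:boundary}. We also need the function
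\begin{align*}
\psi(x,\lambda)=\sqrt{1+\lambda^2}\,\exp\left(\frac12-\frac{(1+\lambda^2-x)^2}{2(1+\lambda^2)}\right).
\end{align*}
The test has two components, which we describe for a generic level $a\in(0,1/4]$.

\begin{enumerate}[leftmargin=1.8cm]
\item[\textbf{Step 1}:] (Screen.) Do not reject unless $\hat q_{(2)}>0$ and
\begin{align}\label{eq:screen}
J\hat q_{(2)}>\inf_{\tau\in\Upsilon}\|\hat Q(\tau)\|_2\qquad\text{or}\qquad J\hat q_{(2)}\|\hat Y_0\|>\|\hat S-\hat Q\hat Y_0\|.
\end{align}

\item[\textbf{Step 2}:] (Weighted gradient wild bootstrap.) For $g\in\GG$, let $\hat T(g)=\|\sum_{j\in[J]}g_j\hat\pi_j\hat Y_j\|$. Let $\hat c(1-a)$ be the $\lceil2^J(1-a)\rceil$-th smallest of these $2^J$ numbers. Set $\phi_n^B(a)=1$ if the screen is passed and the Wald statistic $\hat T(\iota)$ satisfies
\begin{align}\label{eq:boot}
\hat T(\iota)>1.01\,\hat c(1-a).
\end{align}
Otherwise, set $\phi_n^B(a)=0$.

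\item[\textbf{Step 3}:] (Agreement.) Let $\hat m=M_{a\hat\pi_{(1)}}(\hat q)$ and $\hat\lambda_j=\hat m\hat q_j$. For $k\in[J]$, let
\begin{align*}
\hat\Upsilon_k=\left\{\tau:|\hat Y_k(\tau)|>\tfrac12\|\hat Y_k\|\right\},\qquad
\hat E_k=\inf_{\tau\in\hat\Upsilon_k}\prod_{j\in[J]\setminus\{k\}}\psi\left(\hat\lambda_j^2\frac{\hat Y_j(\tau)}{\hat Y_k(\tau)},\hat\lambda_j\right),
\end{align*}
with $\hat E_k=0$ if $\hat Y_k\equiv0$. Set $\phi_n^A(a)=1$ if the screen is passed and
\begin{align}\label{eq:agree}
\hat{\mathcal E}:=\sum_{k\in[J]}\hat\pi_k\hat E_k>\frac1a.
\end{align}
Otherwise, set $\phi_n^A(a)=0$.

\item[\textbf{Step 4}:] Reject $\mathcal H_0$ if $\phi_n:=\max\{\phi_n^B(\alpha/2),\phi_n^A(\alpha/2)\}$ equals one.
\end{enumerate}

\begin{remark}
Under the null, the $\hat Y_j$ of the strong clusters behave like independent centered Gaussian processes. Under a distant alternative, they are all close to one nonzero function. Sign changes register only that their signs coincide. However, whatever its variance, a centered normal variable falls within relative distance $d$ of a given nonzero number with probability $O(d)$. A single cluster that reproduces the \emph{magnitude} found in another one can therefore provide arbitrarily strong evidence. In Step 3, cluster $k$ proposes the quantiles and the magnitude, and each other cluster checks the proposal with a precision $\hat\lambda_j$ that matches its strength.
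\end{remark}

\begin{remark}
Step 2 flips the same null-imposed gradients as WZ. It maps them into estimators linearly, in the manner of the score bootstrap of Kline and Santos (2012), and weights them by first-stage strength, as Abadie, Gu, and Shen (2024) do in linear models. Because $X_{i,j}$ is endogenous, the errors in $\hat Q$ may be correlated with the gradients, and they must not be allowed to break ties. This is why we average over $k$, use the set $\hat\Upsilon_k$ instead of a maximizer, and include the factor $1.01$. The last device resembles the uniformity factor of Andrews and Shi (2013).
\end{remark}

\subsection{Computation}
Once the instruments are built, the procedure needs one quantile regression per $\tau$ and one monotone scalar equation for $\hat m$. Everything else is in closed form. Unlike the procedure of WZ, it solves no optimization problem inside the bootstrap loop. The price is the estimated Jacobian $\hat Q$, which they avoid. Neither procedure estimates a within-cluster covariance.

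\section{Assumptions and Asymptotic Results}\label{sec:main}

\subsection{Main Assumptions}

\begin{assumption}\label{ass:model}
Equation \eqref{eq:model} holds, $\|\mu\|<\infty$, $r_n\to\infty$, $J$ is fixed, and $n_j/n\to\xi_j>0$ for $j\in[J]$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For $v=(v_b,v_r^\top)^\top$, abbreviate $\hat f_{\tau,v}=\hat f_\tau(D_{i,j},\beta_n(\tau)+v_b,\gamma_n(\tau)+v_r)$, and likewise $f_{\tau,v}$. The suprema below are over $j\in[J]$, $\tau\in\Upsilon$, and $0<\|v\|_2\leq\delta$, with $v=0$ also included in (i).
\begin{enumerate}[label=(\roman*)]
\item For every $\eps>0$,
$\lim_{\delta\to0}\limsup_n\PP\big(\sup\|r_n(\PP_{n,j}-\overline\PP_{n,j})(\hat f_{\tau,v}-f_{\tau,0})\|_2\geq\eps\big)=0$.
\item There are bounded deterministic functions $Q_{\Phi,X,j}$ and $Q_{W,\Phi,j}$ on $\Upsilon$ such that, for every $\eps>0$,
\begin{align*}
\lim_{\delta\to0}\limsup_{n\to\infty}\PP\left(\sup\frac{\|\overline\PP_{n,j}\hat f_{\tau,v}+Q_{\Phi,X,j}(\tau)v_b+Q_{W,\Phi,j}^\top(\tau)v_r\|_2}{\|v\|_2}\geq\eps\right)=0.
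\end{align*}
\item $\|\hat\gamma^r-\gamma_n\|=O_p(r_n^{-1})$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:clt}
(i) $Q_{W,\Phi,j}\equiv0$ for $j\in[J]$. (ii) The processes $\tau\mapsto r_n\PP_{n,j}f_{\tau,0}$, $j\in[J]$, converge weakly and jointly to independent, tight, centered Gaussian processes $\mathcal Z_j$. Each $\mathcal Z_j(\tau)$ has a nonsingular covariance matrix $\Sigma_j(\tau)$.
\end{assumption}

Let $Q_j=\sqrt{\xi_j}\,Q_{\Phi,X,j}$ and $\zeta_j=\sqrt{\xi_j}\,\mathcal Z_j$, and stack them into $Q$ and $\zeta$. The strength of cluster $j$ is
\begin{align*}
q_j=\inf_{\tau\in\Upsilon}\|Q_j(\tau)\|_2.
\end{align*}
The strong clusters are those in $\mathcal J_s=\{j:q_j>0\}$, and $J_s=|\mathcal J_s|$. The next condition holds, for instance, when $J_s\geq1$.

\begin{assumption}\label{ass:id}
$\underline Q:=\inf_{\tau\in\Upsilon}\|Q(\tau)\|_2>0$.
\end{assumption}

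\begin{remark}\label{rem:assumptions}
These conditions are the part of WZ's Assumptions 1--4 that we need, with the divergence of $r_n$ and the boundedness of the Jacobians made explicit. Assumption \ref{ass:smooth}(i) is contained in their Assumption 2(ii). Assumption \ref{ass:smooth}(ii) is the mean value expansion that they draw from their Assumption 2(iii). Assumption \ref{ass:smooth}(iii) is their Lemma G.5, whose proof does not use identification of $\beta_n$. Assumption \ref{ass:clt} follows from their Assumption 3, and their Section 3.3 builds instruments that satisfy part (i). Assumption \ref{ass:id} follows from their Assumption 4(iii). Finally, their power results call a cluster strong if a bounded linear transformation of $Q_{\Phi,X,j}(\tau)$ is bounded away from zero on $\Upsilon$. Such a cluster is also strong in our sense.
\end{remark}

To define the noise level, let $N_j(\tau)=q_jQ_j^\top(\tau)\zeta_j(\tau)/\|Q_j(\tau)\|_2^2$ for $j\in\mathcal J_s$, so that $\|N_j\|\leq\|\zeta_j\|$. Put
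\begin{align*}
\sigma^2=\max\Bigg\{\max_{j\in[J]}\EE\|\zeta_j\|^2,\ \sup_{\|w\|_2\leq1}\EE\bigg\|\sum_{j\in\mathcal J_s}w_jN_j\bigg\|^2\Bigg\}.
\end{align*}
This number is finite because tight Gaussian elements have moments of all orders. If $\Upsilon=\{\tau\}$, it is simply $\max_j\xi_j\operatorname{tr}\Sigma_j(\tau)$. Whenever we let $\|\mu\|\to\infty$, we hold $Q$ and the law of $\zeta$ fixed, as WZ do.

\subsection{Examples}

\begin{example}[Equally Strong Clusters]
If $k\geq2$ clusters have strength $\bar q$ and the others have strength zero, then $M_\alpha(q)=(\alpha^{-2/(k-1)}-1)^{1/2}/\bar q$. For $\alpha=5\%$ and $k=2,3,6$, the numerator is about $20.0$, $4.4$, and $1.5$. Raising the strength of only one of these $k$ clusters leaves $M_\alpha(q)$ unchanged.
\end{example}

\begin{example}[Many Faint Clusters]
Suppose $\sum_{j\geq2}q_{(j)}^2\geq4q_{(2)}^2\log(1/\alpha)$. Since $x/2\leq\log(1+x)\leq x$ on $[0,1]$,
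\begin{align*}
2\log(1/\alpha)\leq M_\alpha^2(q)\sum_{j\geq2}q_{(j)}^2\leq4\log(1/\alpha).
\end{align*}
This is the order one would obtain with known variances after discarding the strongest cluster.
\end{example}

\begin{example}[Vanishing Common Shocks]\label{ex:shock}
Fix a nonzero $q\in[0,\infty)^J$ and cluster sizes as in Assumption \ref{ass:model}. Let $\kappa_\Upsilon=\min_{\tau\in\Upsilon}f_N(z_\tau)$ and $p=q/\kappa_\Upsilon$. Let the $Z_{i,j}$ be uniform on $\{-1,1\}$ and the $e_{i,j}$ and $\eta_j$ be standard normal, all independent. For $\mu\in\RR$ and $t\in[0,\infty)^J$, set
\begin{align}\label{eq:design}
X_{i,j}=p_j\sqrt{n/n_j}\,Z_{i,j},\qquad y_{i,j}=\frac{\mu X_{i,j}}{\sqrt n}+\frac{e_{i,j}+t_j\eta_jZ_{i,j}/\sqrt{n_j}}{\sqrt{1+t_j^2/n_j}}.
\end{align}
Take $W_{i,j}=\hat V_{i,j}=V_{i,j}=1$, $\hat\Phi_{i,j}=\Phi_{i,j}=Z_{i,j}$, $\beta_0\equiv0$, and $r_n=\sqrt n$, and write $P_{n,\mu,t}$ for the law of the sample. The parameter $t$ leaves the law of each observation unchanged and creates conditional correlations of order $1/n$ within clusters. Lemma \ref{lem:design} shows that these designs satisfy our assumptions with strength profile $q$, and also those of WZ.
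\end{example}

\subsection{Size and Local Power}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:model}--\ref{ass:id} hold. Then, under $\mathcal H_0$,
\begin{align*}
\limsup_{n\to\infty}\PP(\phi_n=1)\leq\alpha.
\end{align*}
In addition, there is an absolute constant $c>0$ such that, if $J_s\geq2$, then under $\mathcal H_{1,n}$,
\begin{align}\label{eq:power}
\limsup_{n\to\infty}\PP(\phi_n=0)\leq8\exp\left(-\frac{c\,\|\mu\|^2}{\sigma^2M_\alpha^2(q)}\right).
\end{align}
In particular, $\lim_{\|\mu\|\to\infty}\liminf_{n\to\infty}\PP(\phi_n=1)=1$ whenever $J_s\geq2$.
\end{theorem}

\begin{remark}
Compared with Theorems 3.1 and 3.2 of WZ, the size bound loses the term $2^{1-J}$, condition \eqref{eq:count} becomes $J_s\geq2$, and the power statement becomes quantitative. The Jacobians of the strong clusters may have any signs. Those of the other clusters need not vanish on all of $\Upsilon$. The test can be conservative: if $J_s\leq1$, its null rejection probability tends to zero. Theorem \ref{thm:augment} gives a version that keeps WZ's lower bound on that probability.
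\end{remark}

The next result shows that neither the number two nor the scale $\sigma M_\alpha(q)$ can be improved.

\begin{theorem}\label{thm:lower}
Consider Example \ref{ex:shock}. Let $\varphi_n$ be any sequence of possibly randomized tests based on the whole sample such that $\limsup_n\EE_{n,0,t}\varphi_n\leq\alpha$ for every fixed $t$. Let $\underline P(\mu)=\liminf_n\EE_{n,\mu,0}\varphi_n$, and let $\sigma$ be the noise level of the designs with $t=0$.
\begin{enumerate}[label=(\roman*)]
\item If $J_s=1$, then $\inf_{|\mu|\geq R}\underline P(\mu)\leq\alpha$ for every $R>0$.
\item For every $\eps\in(0,1)$, there is $c_\eps>0$, depending on $\eps$ alone, such that if $J_s\geq2$, then
\begin{align*}
\inf\left\{\underline P(\mu):|\mu|\geq c_\eps\kappa_\Upsilon\,\sigma M_\alpha(q)\right\}\leq\alpha+\eps.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the smallest $R$ for which some valid test has limiting power at least $90\%$ against all alternatives with $\|\mu\|\geq R$, in all designs with profile $q$ and noise level $\sigma$. By Theorems \ref{thm:main} and \ref{thm:lower}, it lies between $c_1\kappa_\Upsilon\sigma M_\alpha(q)$ and $c_2\sigma M_\alpha(q)$ for absolute constants $c_1,c_2>0$. Every pair $(q,\sigma)$ is covered, because rescaling $\Phi_{i,j}$ rescales $q$ and $\sigma$ together and leaves $\sigma M_\alpha(q)$ unchanged. The lower bound holds even for tests that know $q$, and it requires validity only at each fixed $t$. It is a worst-case statement, so particular designs with the same $(q,\sigma)$ can be easier.
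\end{remark}

\begin{remark}
The optimality is up to constants, and the constant $c$ in our proof is very crude. The test itself also gives up a constant factor. With two equally strong clusters, one quantile, and $\alpha=5\%$, Step 3 needs the two estimates to lie within about 2\% of each other. The $t$-test of Ibragimov and M\"uller (2010), if told which two clusters to use, needs about 16\%. We do not study finite-sample performance.
\end{remark}

We now return to the Wald tests of WZ. Let $\phi_n^{WZ}$ denote either their unstudentized test or their test studentized by the cluster-robust variance estimator, at nominal level $\alpha$. Each rejects when its statistic exceeds the $\lceil2^J(1-\alpha)\rceil$-th smallest of $2^J$ bootstrap statistics. By \emph{WZ's conditions} we mean their Assumptions 1--4, together with their Assumption 5(i) for the first test and their Assumption 6 for the second. Under these conditions and $\mathcal H_0$, their Theorems 3.1 and 3.2 state that
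\begin{align}\label{eq:WZsize}
\alpha-2^{1-J}\leq\liminf_{n\to\infty}\PP(\phi_n^{WZ}=1)\leq\limsup_{n\to\infty}\PP(\phi_n^{WZ}=1)\leq\alpha+2^{1-J}.
\end{align}

\begin{theorem}\label{thm:augment}
Suppose WZ's conditions and Assumptions \ref{ass:model}--\ref{ass:id} hold, and $2^J\alpha$ is not an integer. Let $a=\alpha-2^{-J}\lfloor2^J\alpha\rfloor$ and $\phi_n^+=\max\{\phi_n^{WZ},\phi_n^A(a)\}$. Then, under $\mathcal H_0$, \eqref{eq:WZsize} holds with $\phi_n^+$ in place of $\phi_n^{WZ}$. In addition, if $J_s\geq2$, then
\begin{align*}
\lim_{\|\mu\|\to\infty}\liminf_{n\to\infty}\PP(\phi_n^+=1)=1.
\end{align*}
\end{theorem}

\begin{proposition}\label{prop:ceiling}
Suppose WZ's conditions hold and $\Upsilon$ is a singleton. Then, for every $\mu$,
\begin{align*}
\limsup_{n\to\infty}\PP(\phi_n^{WZ}=1)\leq2^{J_s-1}\left(\alpha+2^{1-J}\right).
\end{align*}
\end{proposition}

\begin{remark}
At the 10\%, 5\%, and 1\% levels, $2^J\alpha$ is never an integer. The test $\phi_n^+$ rejects in every sample in which $\phi_n^{WZ}$ does, and it spends only the part of the level that the discrete bootstrap distribution leaves unused. Proposition \ref{prop:ceiling} shows that some change to the procedure is necessary. For $J=16$ and $\alpha=5\%$, the limiting power of $\phi_n^{WZ}$ is at most about 10\%, 20\%, and 40\% with two, three, and four strong clusters, however distant the alternative.
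\end{remark}

\subsection{Weak-instrument-robust Inference}
Assumption \ref{ass:id} is used only in the screen. It can be dropped when $r_n$ is known. For example, $r_n=\sqrt n$ under the mixingale, spatial, and network dependence discussed by WZ. Let $\phi_n^R$ be defined like $\phi_n$, with \eqref{eq:screen} replaced by $r_n\hat q_{(2)}\|\hat S\|>1$.

\begin{theorem}\label{thm:robust}
Suppose Assumptions \ref{ass:model}--\ref{ass:clt} hold. Then $\limsup_n\PP(\phi_n^R=1)\leq\alpha$ under $\mathcal H_0$. In addition, if $J_s\geq2$, then $\lim_{\|\mu\|\to\infty}\liminf_n\PP(\phi_n^R=1)=1$.
\end{theorem}

\begin{remark}
The corresponding result of WZ, their Theorem 3.4, bounds the asymptotic size of bootstrap Anderson--Rubin tests by $\alpha+2^{1-J}$ and makes no claim about power.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\mathbb D$ be the space of bounded functions from $\Upsilon$ to $\RR^{Jd_\phi}$. All quantities in \eqref{eq:qY} and Section \ref{sec:procedure} are functions of the pair $(\hat S,\hat Q)\in\mathbb D^2$, and we denote these functions by the same symbols without hats. They are well defined on the open set $\mathbb O=\{q_{(2)}>0\}\subset\mathbb D^2$. Let $\mathcal R^S$, $\mathcal R^B$, and $\mathcal R^A$ be the subsets of $\mathbb O$ on which \eqref{eq:screen}, \eqref{eq:boot}, and \eqref{eq:agree} hold. They are invariant to multiplying the first argument by a positive number, so we may replace $\hat S$ by $r_n\hat S$. By Lemma \ref{lem:expand},
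\begin{align}\label{eq:limit}
(r_n\hat S,\hat Q)\convD(S,Q),\qquad S=\zeta+Q\mu.
\end{align}
In this appendix, the functions are evaluated at $(S,Q)$. Thus $q$, $\pi$, $m$, and $\lambda_j$ are deterministic, and
\begin{align*}
Y_j=\mu+N_j/q_j\quad\text{for }j\in\mathcal J_s,\qquad Y_j\equiv0\quad\text{for }j\in[J]\setminus\mathcal J_s.
\end{align*}
We label the clusters so that $q_1\geq\cdots\geq q_J$. Parts 1--3 show that, under $\mathcal H_0$ and for every $a\in(0,1/4]$,
\begin{align}\label{eq:sizeparts}
\limsup_{n\to\infty}\PP(\phi_n^B(a)=1)\leq a,\qquad\limsup_{n\to\infty}\PP(\phi_n^A(a)=1)\leq a.
\end{align}
This gives the size claim. Parts 4--6 prove \eqref{eq:power}.

\textbf{Part 1: size when $q_2=0$.} We have $\hat q_{(2)}=o_p(1)$ and $\inf_\tau\|\hat Q(\tau)\|_2=\underline Q+o_p(1)$ with $\underline Q>0$. The first inequality in \eqref{eq:screen} therefore fails with probability approaching one. Moreover, $r_n\|\hat Y_0\|=O_p(1)$ and $r_n\|\hat S-\hat Q\hat Y_0\|\convD\|S-QY_0\|$. For each $\tau$, the vector $S(\tau)-Q(\tau)Y_0(\tau)$ is the projection of the nondegenerate normal vector $\zeta(\tau)$ on a subspace of dimension $Jd_\phi-1\geq1$. Hence the limit is positive almost surely, and the second inequality also fails with probability approaching one. Both limits in \eqref{eq:sizeparts} are zero.

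From now on, $q_2>0$, so that $(S,Q)\in\mathbb O$.

\textbf{Part 2: size of the bootstrap component.} By Lemma \ref{lem:cont}(i) and the portmanteau theorem,
\begin{align*}
\limsup_{n\to\infty}\PP(\phi_n^B(a)=1)\leq\PP\left(T(\iota)\geq1.01\,c(1-a)\right)\leq\PP\left(T(\iota)>c(1-a)\right)+\PP(T(\iota)=0).
\end{align*}
The last probability is zero because $\sum_j\pi_jY_j(\tau)$ is a nondegenerate normal variable. Under $\mathcal H_0$, the law of $(g_jY_j)_{j\in[J]}$ does not depend on $g$, and sign changes leave $c(1-a)$ unchanged. Therefore,
\begin{align*}
\PP\left(T(\iota)>c(1-a)\right)=2^{-J}\,\EE\sum_{g\in\GG}1\{T(g)>c(1-a)\}\leq a.
\end{align*}

\textbf{Part 3: size of the agreement component.} Almost surely, $Y_k\not\equiv0$ for all $k\in\mathcal J_s$. By Lemma \ref{lem:cont}(ii), a point with this property that lies in the closure of $\mathcal R^A$ has $\mathcal E\geq1/a$. The portmanteau theorem and Markov's inequality give
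\begin{align*}
\limsup_{n\to\infty}\PP(\phi_n^A(a)=1)\leq\PP(\mathcal E\geq1/a)\leq a\sum_{k\in\mathcal J_s}\pi_k\,\EE E_k.
\end{align*}
Fix $k\in\mathcal J_s$, condition on the path of $Y_k$, and pick any $\tau\in\Upsilon_k$. Then
\begin{align*}
E_k\leq\prod_{j\neq k}\psi\left(\lambda_j^2Y_j(\tau)/Y_k(\tau),\lambda_j\right).
\end{align*}
The clusters are independent, and $\tau$ was chosen from $Y_k$ alone. Under $\mathcal H_0$, the first arguments of the factors are therefore conditionally independent centered normal variables, possibly degenerate. By Lemma \ref{lem:psi}, the conditional expectation of the product is at most one. This holds for almost every path, so $\EE E_k\leq1$ by Fubini's theorem. This completes the proof of \eqref{eq:sizeparts}.

\textbf{Part 4: the screen under $\mathcal H_{1,n}$.} Let
\begin{align*}
a=\alpha/2,\qquad L=\log(1/a)>1,\qquad M=M_a(q),\qquad x=\frac{\|\mu\|}{\sigma M}.
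\end{align*}
By Lemma \ref{lem:I}(i),
\begin{align}\label{eq:energy}
M^2\|q\|_2^2\geq2L\qquad\text{and}\qquad JM^2q_2^2\geq2L.
\end{align}
The sets $\mathcal R^S$ and $\mathcal R^B$ are open by Lemma \ref{lem:cont}(i). Hence, by the portmanteau theorem,
\begin{align}\label{eq:split}
\limsup_{n\to\infty}\PP(\phi_n=0)\leq\PP\left((S,Q)\notin\mathcal R^S\right)+\PP\left((S,Q)\notin\mathcal R^B\cup\operatorname{int}\mathcal R^A\right).
\end{align}
We use Borell's inequality in the following form (van der Vaart and Wellner, 1996, Proposition A.2.1). If $\mathcal G$ is a tight centered Gaussian process on $\Upsilon$, scalar or vector valued, and $\EE\|\mathcal G\|^2\leq\sigma^2$, then
\begin{align}\label{eq:borell}
\PP(\|\mathcal G\|\geq y)\leq2\exp\left(-y^2/(8\sigma^2)\right),\qquad y>0.
\end{align}

If $Jq_2>\underline Q$, then $(S,Q)\in\mathcal R^S$. Otherwise, we use $\|S-QY_0\|\leq\|\zeta\|$ and
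\begin{align*}
Jq_2\|Y_0\|\geq Jq_2\left(\|\mu\|-\|\zeta\|/\underline Q\right)\geq Jq_2\|\mu\|-\|\zeta\|.
\end{align*}
The screen can then fail only if $\|\zeta\|/\sqrt J\geq\sqrt Jq_2\|\mu\|/2$. Since $\EE\|\zeta\|^2\leq J\sigma^2$, \eqref{eq:energy} and \eqref{eq:borell} give
\begin{align}\label{eq:p0}
\PP\left((S,Q)\notin\mathcal R^S\right)\leq2\exp(-x^2/16).
\end{align}

\textbf{Part 5: power when $\pi_1\leq1/(16L)$.} Write
\begin{align*}
\sum_{j\in[J]}g_j\pi_jY_j=\mu\sum_{j\in[J]}g_j\pi_j+\frac{\mathcal G_g}{\|q\|_2},\qquad\mathcal G_g=\sum_{j\in\mathcal J_s}\frac{g_jq_j}{\|q\|_2}N_j.
\end{align*}
Because $\sum_j\pi_j^2\leq\pi_1$, Hoeffding's inequality shows that the fraction of $g\in\GG$ with $|\sum_jg_j\pi_j|>1/2$ is at most $2\exp(-1/(8\pi_1))\leq2a^2\leq a/2$.

Call $g$ noisy if $\|\mathcal G_g\|>\|q\|_2\|\mu\|/5$. We have $\EE\|\mathcal G_g\|^2\leq\sigma^2$, so by \eqref{eq:energy} and \eqref{eq:borell}, each $g$ is noisy with probability at most $2\exp(-Lx^2/100)$. Suppose that $\iota$ is not noisy and that the fraction of noisy $g$ is at most $a/2$. Then $T(\iota)\geq0.8\|\mu\|$, while $T(g)\leq0.7\|\mu\|$ for a fraction at least $1-a$ of $\GG$. Thus $1.01\,c(1-a)\leq0.707\|\mu\|<T(\iota)$. By Markov's inequality for the fraction of noisy $g$,
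\begin{align*}
\PP\left((S,Q)\notin\mathcal R^B\right)\leq2(1+2/a)\exp(-Lx^2/100)\leq5\exp\left(L(1-x^2/100)\right).
\end{align*}
For $x^2\geq200$, this implies
\begin{align}\label{eq:p1}
\PP\left((S,Q)\notin\mathcal R^B\right)\leq5\exp(-x^2/200).
\end{align}
For $x^2<200$, \eqref{eq:p1} is trivial.

\textbf{Part 6: power when $\pi_1>1/(16L)$.} We first compare $m=M_{a\pi_1}(q)$ with $M$, using the functions $u_j(\cdot)$ and $U(\cdot)$ of Lemma \ref{lem:I}. By \eqref{eq:energy}, $M^2q_1^2=\pi_1M^2\|q\|_2^2>1/8$, so $u_1(M)>1/9$. Since $q_j\leq q_1$, we have $q_j^2/q_1^2\leq u_j(M)/u_1(M)$, and hence $1/\pi_1\leq1+9U(M)$. By Lemma \ref{lem:I}(ii), $U(M)\geq1-a^2\geq15/16$, and $1+9u\leq12^u$ for all $u\geq15/16$. Lemma \ref{lem:I}(iii) now gives
\begin{align*}
I_q(12M)\geq L+U(M)\log12\geq L+\log(1/\pi_1)=I_q(m).
\end{align*}
Writing $u_j=u_j(m)$ and $U=U(m)$, we conclude that
\begin{align}\label{eq:mM}
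M\leq m\leq12M,\qquad\lambda_1>1/3,\qquad U\geq15/16.
\end{align}

In the rest of this part, sums run over $j\in\mathcal J_s\setminus\{1\}$. Define
\begin{align*}
R_1=\|N_1\|,\qquad R_2=\sup_{\tau\in\Upsilon}\bigg(\sum_j\frac{u_j}UN_j^2(\tau)\bigg)^{1/2},\qquad R_3=\bigg\|\sum_j\frac{u_j}{\lambda_j\sqrt U}N_j\bigg\|,
\end{align*}
and $R=\max(R_1,R_2,R_3)$. Each of the three is the norm of a centered Gaussian process and has second moment at most $\sigma^2$. For $R_3$, this follows from $u_j^2/\lambda_j^2\leq u_j$.

Suppose that $R\leq\|\mu\|/(40m)$. By \eqref{eq:mM}, $1/q_1<3m$, so $\|Y_1\|\geq\|\mu\|-3mR\geq37\|\mu\|/40$. Take any $\tau$ with $|Y_1(\tau)|\geq\|Y_1\|/3$. Then
\begin{align*}
\rho:=\frac{mR}{|Y_1(\tau)|}\leq\frac3{37}<\frac1{12}.
\end{align*}
The relative discrepancy of cluster $j$ is
\begin{align}\label{eq:d}
d_j(\tau):=1-\frac{Y_j(\tau)}{Y_1(\tau)}=\frac m{Y_1(\tau)}\left(\frac{N_1(\tau)}{\lambda_1}-\frac{N_j(\tau)}{\lambda_j}\right).
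\end{align}
By \eqref{eq:mM}, $\lambda_j\leq\lambda_1$, and Minkowski's inequality,
\begin{align*}
\bigg|\sum_ju_jd_j(\tau)\bigg|&\leq\frac m{|Y_1(\tau)|}\left(3UR_1+\sqrt UR_3\right)\leq5U\rho,\\
\sum_ju_j\lambda_j^2d_j^2(\tau)&\leq\frac{m^2}{Y_1^2(\tau)}\,U(R_1+R_2)^2\leq4U\rho^2.
\end{align*}
The function $\Lambda$ of Lemma \ref{lem:cont}(iii) therefore satisfies $\Lambda(\tau)\geq U(1/2-5\rho-2\rho^2)\geq5U/72$ at all such $\tau$. By that lemma, $(S,Q)\in\operatorname{int}\mathcal R^A$. With \eqref{eq:borell} and $m\leq12M$, we obtain
\begin{align}\label{eq:p2}
\PP\left((S,Q)\notin\operatorname{int}\mathcal R^A\right)\leq\PP\left(R>\frac{\|\mu\|}{480M}\right)\leq6\exp\left(-\frac{x^2}{8\cdot480^2}\right).
\end{align}

Finally, $M\leq3M_\alpha(q)$ by Lemma \ref{lem:I}(iv). Substituting \eqref{eq:p0} and either \eqref{eq:p1} or \eqref{eq:p2} into \eqref{eq:split} gives \eqref{eq:power} with $c=1/(8\cdot1440^2)$. $\blacksquare$

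\section{Proof of Theorem \ref{thm:lower}}
Label the clusters so that $p_1\geq\cdots\geq p_J$. Fix $s>0$, and write $I=I_p(s)$, $u_j=s^2p_j^2/(1+s^2p_j^2)$, and $U=\sum_{j\geq2}u_j$.

\textbf{Part 1: reduction to $J$ normal variables.} Let $\bar P_n$ be the mixture of the laws $P_{n,\mu,0}$ over $\mu\sim\N(0,s^2)$. Let $P_n'$ be the law given by \eqref{eq:design} with $\mu=0$, $t=sp$, and the denominator $c_{n,j}:=(1+t_j^2/n_j)^{1/2}$ replaced by one. Given the instruments, $P_n'$ and $P_{n,0,sp}$ are centered normal laws that differ by the scale factor $c_{n,j}$ in cluster $j$. Their Kullback--Leibler divergence is
\begin{align*}
\sum_{j\in[J]}\frac{n_j}2\left(c_{n,j}^2-1-\log c_{n,j}^2\right)=O(1/n).
\end{align*}
By Pinsker's inequality, $\limsup_n\int\varphi_n\,dP_n'\leq\alpha$.

Let $H_j=n_j^{-1/2}\sum_iZ_{i,j}y_{i,j}$. The instruments have the same law under $\bar P_n$ and $P_n'$. Condition on them. Under both laws, the components of the vectors $(y_{i,j})_i$ orthogonal to $(Z_{i,j})_i$ are standard normal on these orthogonal complements, independent of each other and of $H$. The vector $H$ is $\N(0,C_1)$ under $\bar P_n$ and $\N(0,C_0)$ under $P_n'$, where
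\begin{align*}
C_1=\mathbb I_J+s^2pp^\top,\qquad C_0=\operatorname{diag}\left(1+s^2p_j^2\right).
\end{align*}
The log likelihood ratio of the whole sample is thus
\begin{align*}
\ell=\log\frac{d\bar P_n}{dP_n'}=\frac12\log\frac{\det C_0}{\det C_1}+\frac12H^\top\left(C_0^{-1}-C_1^{-1}\right)H.
\end{align*}

\textbf{Part 2: a bound on average power.} The matrices $C_0$ and $C_1$ have the same diagonal, so the quadratic form has mean zero under $\bar P_n$. Also, $\det C_1=1+s^2\|p\|_2^2\geq1+s^2p_1^2$, which cancels the factor of the strongest cluster in $\det C_0$. Hence, under $\bar P_n$,
\begin{align*}
\EE\ell\leq I,\qquad\operatorname{Var}\ell=\frac12\operatorname{tr}\left[\left(C_0^{-1}C_1-\mathbb I_J\right)^2\right]=\frac12\sum_{j\neq k}u_ju_k\leq U+\frac{U^2}2.
\end{align*}
For $y>0$, we have $\int\varphi_n\,d\bar P_n\leq e^{I+y}\int\varphi_n\,dP_n'+\bar P_n(\ell>I+y)$. Fatou's lemma and Chebyshev's inequality give
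\begin{align}\label{eq:average}
\int\underline P\,d\N(0,s^2)\leq\alpha e^{I+y}+\frac{U+U^2/2}{y^2}.
\end{align}

\textbf{Part 3: conclusion.} If $J_s=1$, then $I=U=0$. Letting $y\to0$ shows that the left side of \eqref{eq:average} is at most $\alpha$ for every $s$. The mass of $\{|\mu|\geq R\}$ tends to one as $s\to\infty$, which proves (i).

If $J_s\geq2$, take $K\geq2$ and $s=M_\alpha(p)/K$. There are two cases. If $U\leq1/K$, then $e^I\leq(1-1/K)^{-1/2}$ by Lemma \ref{lem:I}(ii). With $y=K^{-1/3}$, the right side of \eqref{eq:average} is at most
\begin{align*}
\alpha\,(1-1/K)^{-1/2}\exp\left(K^{-1/3}\right)+2K^{-1/3}.
\end{align*}
If $U>1/K$, let $\Delta=\log(1/\alpha)-I=I_p(Ks)-I_p(s)$. By Lemma \ref{lem:I}(iii), $\Delta\geq\max(U,1/2)\log K$. With $y=\Delta/2$, the right side of \eqref{eq:average} equals
\begin{align*}
e^{-\Delta/2}+\frac{4U+2U^2}{\Delta^2}\leq K^{-1/4}+\frac{10}{\log^2K}.
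\end{align*}
Hence there is a $K$, depending only on $\eps$, for which the average power is at most $\alpha+\eps/2$ in both cases. The law $\N(0,s^2)$ puts mass at most $\eps/2$ on $\{|\mu|<\eps s/2\}$, so $\inf_{|\mu|\geq\eps s/2}\underline P(\mu)\leq\alpha+\eps$. Finally, $M_\alpha(p)=\kappa_\Upsilon M_\alpha(q)$, and $\sigma\leq1$ by Lemma \ref{lem:design}. This proves (ii) with $c_\eps=\eps/(2K)$. $\blacksquare$

\section{Proofs of Theorem \ref{thm:augment} and Proposition \ref{prop:ceiling}}
\textbf{Theorem \ref{thm:augment}.} Note that $0<a<2^{-J}\leq1/4$. The lower bound in \eqref{eq:WZsize} is inherited from $\phi_n^{WZ}$. For all $\alpha'\in(\alpha-a,\alpha]$, we have $\lceil2^J(1-\alpha')\rceil=\lceil2^J(1-\alpha)\rceil$, so WZ's tests at nominal levels $\alpha'$ and $\alpha$ coincide. Applying \eqref{eq:WZsize} at $\alpha'$ and letting $\alpha'\downarrow\alpha-a$ gives $\limsup_n\PP(\phi_n^{WZ}=1)\leq\alpha-a+2^{1-J}$. Adding the second bound in \eqref{eq:sizeparts} proves the size claim.

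For power, we use the notation of Appendix \ref{app:main}. As $\|\mu\|\to\infty$, we have $\PP((S,Q)\in\mathcal R^S)\to1$ by \eqref{eq:p0}, and $\|Y_1\|\geq\|\mu\|-\|N_1\|/q_1\to\infty$. By \eqref{eq:d}, each $d_j$ with $j\in\mathcal J_s\setminus\{1\}$ tends to zero uniformly on $\{\tau:|Y_1(\tau)|\geq\|Y_1\|/3\}$. The infimum of $\Lambda$ over this set thus tends to $U(m)/2>0$. Lemma \ref{lem:cont}(iii) and the portmanteau theorem complete the proof. $\blacksquare$

\medskip
\noindent\textbf{Proposition \ref{prop:ceiling}.} Write $gs=(g_js_j)_{j\in[J]}$. The proofs of Theorems 3.1 and 3.2 in WZ show that, for every $\mu$ and after a common normalization, their statistic and its bootstrap versions converge jointly in distribution to $\mathcal T(S)$ and $(\mathcal T(gS))_{g\in\GG}$. Here $S=\zeta+Q\mu$ and, in our scaling,
\begin{align*}
\mathcal T(s)=\frac{|l(s)|}{\sqrt{\mathcal V(s)}},\qquad l(s)=\tilde\Gamma\sum_{j\in[J]}\sqrt{\xi_j}\,s_j.
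\end{align*}
The function $\mathcal V$ is a positive constant for the unstudentized test, and $\mathcal V(s)=\sum_j(\sqrt{\xi_j}\,G^\top s_j-\xi_jb_jl(s))^2$ for the studentized one. The row vector $\tilde\Gamma\neq0$, the vector $G\neq0$, and the scalars $b_j$ are deterministic.

We first rule out ties. Let $g'\neq\pm g$. On the hyperplane $\{l(gs)=0\}$, neither $l(g's)$ nor $\mathcal V(gs)$ vanishes identically. For the latter, note that it is a constant or $\sum_j\xi_j(G^\top s_j)^2$ there, and $J\geq2$. Hence $l(gs)^2\mathcal V(g's)-l(g's)^2\mathcal V(gs)$ is a nonzero polynomial. As $S$ has a density, $\mathcal T(gS)\neq\mathcal T(g'S)$ almost surely.

Let $\chi(s)$ indicate that $\mathcal T(s)$ is at least the $\lceil2^J(1-\alpha)\rceil$-th smallest of the values $\mathcal T(gs)$. By the portmanteau theorem, $\limsup_n\PP(\phi_n^{WZ}=1)\leq\EE\chi(S)$. Since the values $\mathcal T(gS)$ are tied only in pairs, $\sum_g\chi(gS)\leq2^J\alpha+2$ almost surely. There are $2^{J-J_s+1}$ vectors $g$ that are constant on $\mathcal J_s$. For each of them, $\EE\chi(gS)=\EE\chi(S)$, because $\chi$ is even and the $S_j$ with $j\notin\mathcal J_s$ are symmetric and independent of the other clusters. Therefore, $2^{J-J_s+1}\EE\chi(S)\leq2^J\alpha+2$. $\blacksquare$

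\section{Proof of Theorem \ref{thm:robust}}
The convergence \eqref{eq:limit} does not use Assumption \ref{ass:id}. If $q_{(2)}=0$, it gives $r_n\hat q_{(2)}\|\hat S\|=o_p(1)$, so the rejection probability tends to zero. If $q_{(2)}>0$, Parts 2 and 3 of Appendix \ref{app:main} apply, because they do not use the screen. This proves the size claim.

For power, replace $\mathcal R^S$ in \eqref{eq:split} by the open set on which $q_{(2)}$ times the norm of the first argument exceeds one. Since $\|S\|\geq q_{(1)}\|\mu\|-\|\zeta\|$, the first term of \eqref{eq:split} tends to zero as $\|\mu\|\to\infty$. So does the second, by \eqref{eq:p1} or \eqref{eq:p2}. $\blacksquare$

\section{Technical Lemmas}

\subsection{Linear Expansion of the Cluster Gradients}
\begin{lemma}\label{lem:expand}
Suppose Assumptions \ref{ass:model}--\ref{ass:clt} hold. Then $r_n\hat S\convD\zeta+Q\mu$. If \eqref{eq:step} holds, then $\|\hat Q-Q\|=o_p(1)$. The choice $h_n=\|\hat S\|^{1/2}$ satisfies \eqref{eq:step}.
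\end{lemma}
\begin{proof}
Let $x_n=o_p(1)$, and let $v(\tau)$ have components $v_b=x_n-\mu(\tau)/r_n$ and $v_r=\hat\gamma^r(\tau)-\gamma_n(\tau)$. Then $\|v\|\leq|x_n|+O_p(r_n^{-1})=o_p(1)$. By \eqref{eq:model}, $\overline\PP_{n,j}f_{\tau,0}=\overline\PP_{n,j}\hat f_{\tau,0}=0$. Assumptions \ref{ass:smooth} and \ref{ass:clt}(i) give, uniformly in $\tau$,
\begin{align*}
\sqrt{n/n_j}\,\hat s_j(x_n,\tau)&=\PP_{n,j}f_{\tau,0}+(\PP_{n,j}-\overline\PP_{n,j})(\hat f_{\tau,v(\tau)}-f_{\tau,0})+\overline\PP_{n,j}\hat f_{\tau,v(\tau)}\\
&=\PP_{n,j}f_{\tau,0}+Q_{\Phi,X,j}(\tau)\left(\mu(\tau)/r_n-x_n\right)+o_p\left(r_n^{-1}+|x_n|\right).
\end{align*}
With $x_n=0$, Assumption \ref{ass:clt}(ii) yields the first claim. With $x_n=\pm h_n$, we obtain $\|\hat Q_j-Q_j\|=o_p(1+(r_nh_n)^{-1})=o_p(1)$. Finally, $\|r_n\hat S\|$ has an almost surely positive and finite limit in distribution. Hence $\|\hat S\|^{1/2}\to0$ and $r_n\|\hat S\|^{1/2}\to\infty$ in probability.
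\end{proof}

\subsection{Technical Results for the Test Statistics}
\begin{lemma}\label{lem:psi}
If $X\sim\N(0,t)$ with $t\geq0$, then $\EE\psi(X,\lambda)\leq1$ for every $\lambda\geq0$.
\end{lemma}
\begin{proof}
Let $w=1+\lambda^2$ and $z=w^2/(w+t)$. The Gaussian integral gives
\begin{align*}
\EE\psi(X,\lambda)=\sqrt{ew}\,\sqrt{\frac w{w+t}}\,\exp\left(-\frac{w^2}{2(w+t)}\right)=\left(ze^{1-z}\right)^{1/2}\leq1.
\end{align*}
\end{proof}

\begin{lemma}\label{lem:I}
Let $q_1\geq\cdots\geq q_J\geq0$ with $q_2>0$. For $t>0$, define $u_j(t)=t^2q_j^2/(1+t^2q_j^2)$ and $U(t)=\sum_{j\geq2}u_j(t)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $2I_q(t)\leq t^2\sum_{j\geq2}q_j^2$;
\item $U(t)\geq1-e^{-2I_q(t)}$;
\item $I_q(Kt)-I_q(t)\geq\max\left\{U(t)\log K,\ \frac12\log\left(1+(K^2-1)U(t)\right)\right\}$ for $K\geq1$;
\item $M_{\alpha/2}(q)\leq3M_\alpha(q)$ for $\alpha\leq1/2$.
\end{enumerate}
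\end{lemma}
\begin{proof}
Part (i) is $\log(1+y)\leq y$. Part (ii) follows from $e^{-2I_q(t)}=\prod_{j\geq2}(1-u_j(t))\geq1-U(t)$. For (iii), write
\begin{align*}
e^{2I_q(Kt)-2I_q(t)}=\prod_{j\geq2}\left(1+(K^2-1)u_j(t)\right).
\end{align*}
The product is at least $1+(K^2-1)U(t)$. Each factor is also at least $K^{2u_j(t)}$, by convexity of $u\mapsto K^{2u}$. For (iv), apply (ii) and (iii) at $t=M_\alpha(q)$ to get $I_q(3t)-I_q(t)\geq\frac34\log3>\log2$.
\end{proof}

The next lemma is deterministic. It concerns the functions on $\mathbb O$ introduced in Appendix \ref{app:main}, evaluated at a generic point $(S,Q)$.

\begin{lemma}\label{lem:cont}
Fix $a\in(0,1/4]$.
\begin{enumerate}[label=(\roman*)]
\item The functions $q$, $\pi$, $m$, $\lambda_j$, $q_j^2Y_j$, $Y_0$, $T(g)$, and $c(1-a)$ are continuous on $\mathbb O$. The sets $\mathcal R^S$ and $\mathcal R^B$ are open.
\item $\mathcal E$ is upper semicontinuous at each point of $\mathbb O$ where $Y_k\not\equiv0$ for all $k$ with $q_k>0$.
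\item Consider a point of $\mathbb O$ with $q_1=q_{(1)}$ and $Y_1\not\equiv0$. On $\Upsilon'=\{\tau:|Y_1(\tau)|\geq\|Y_1\|/3\}$, let $d_j=1-Y_j/Y_1$ and
\begin{align*}
\Lambda(\tau)=\sum_{j\geq2}\frac{\lambda_j^2}{1+\lambda_j^2}\left(\frac12-d_j(\tau)-\frac12\lambda_j^2d_j^2(\tau)\right).
\end{align*}
If $\inf_{\Upsilon'}\Lambda>0$, then the point is interior to $\mathcal R^A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functions $q_j$ and $\inf_\tau\|Q(\tau)\|_2$ are Lipschitz, and the latter is positive on $\mathbb O$. Thus $\pi$ and $Y_0$ are continuous. The number $m$ is the root of $I_q(t)+\log(a\pi_{(1)})$, which is continuous in $(q,t)$ and strictly increasing in $t$. Thus $m$ and $\lambda_j$ are continuous. Where $q_j>0$, the function $Y_j$ is continuous. Where $q_j=0$, the continuity of $q_j^2Y_j$ follows from the bound $\|q_j^2Y_j\|\leq q_j\|S_j\|$, which holds everywhere. The remaining claims follow.

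(ii) Consider a sequence converging to the point. If $q_k=0$ at the limit, then $\pi_kE_k\to0$, because $0\leq E_k\leq\prod_j\sqrt{e(1+\lambda_j^2)}$. If $q_k>0$ at the limit, take any $\tau$ in the limiting set $\Upsilon_k$. It belongs to $\Upsilon_k$ at all but finitely many points of the sequence, since the defining inequality is strict. By (i), the product in the definition of $E_k$ converges at $\tau$. Hence $\limsup E_k$ is at most the limiting product at $\tau$. Now take the infimum over $\tau\in\Upsilon_k$.

(iii) Expanding the square in $\psi$ gives
\begin{align*}
\log\psi\left(\lambda^2(1-d),\lambda\right)=\frac12\log(1+\lambda^2)+\frac{\lambda^2}{1+\lambda^2}\left(\frac12-d-\frac12\lambda^2d^2\right).
\end{align*}
Since $I_q(m)=\log(1/(a\pi_1))$, it follows that
\begin{align*}
\pi_1\prod_{j\geq2}\psi\left(\lambda_j^2Y_j(\tau)/Y_1(\tau),\lambda_j\right)=\frac{e^{\Lambda(\tau)}}a,\qquad\tau\in\Upsilon'.
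\end{align*}
Hold $\Upsilon'$ fixed. On this set $|Y_1|$ is bounded away from zero, so by (i) the left side is continuous at the given point, uniformly in $\tau\in\Upsilon'$. At all nearby points, $\Upsilon_1$ is a nonempty subset of $\Upsilon'$. Hence $\mathcal E\geq\pi_1E_1>1/a$ on a neighborhood.
\end{proof}

\subsection{Technical Results for Example \ref{ex:shock}}
\begin{lemma}\label{lem:design}
For fixed $(\mu,t)$, the design $P_{n,\mu,t}$ satisfies Assumptions \ref{ass:model}--\ref{ass:id} with
\begin{align*}
Q_j(\tau)=p_jf_N(z_\tau),\qquad\zeta_j(\tau)=\mathbb B_j(\tau)+t_j\eta_jf_N(z_\tau),
\end{align*}
where the $\mathbb B_j$ are independent Brownian bridges, independent of $\eta$. Its profile is $q$, and $\sigma\leq1$ when $t=0$. It also satisfies Assumptions 1--4 of WZ for large $n$.
\end{lemma}
\begin{proof}
Given $Z_{i,j}$, the error in \eqref{eq:design} is standard normal, so \eqref{eq:model} holds with $\gamma_n(\tau)=z_\tau$. Let $p_{n,j}=p_j\sqrt{n/n_j}$. Then
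\begin{align*}
\overline\PP_{n,j}f_{\tau,v}=-\tfrac12\left[F_N(z_\tau+v_r+p_{n,j}v_b)-F_N(z_\tau+v_r-p_{n,j}v_b)\right].
\end{align*}
This gives the formula for $Q_j$, the profile $q$, and Assumptions \ref{ass:smooth}(ii), \ref{ass:clt}(i), and \ref{ass:id}.

Next, with $c_{n,j}=(1+t_j^2/n_j)^{1/2}$, we have $f_{\tau,v}=(\tau-1\{e_{i,j}\leq x+x''Z_{i,j}\})Z_{i,j}$, where
\begin{align*}
x=c_{n,j}(z_\tau+v_r),\qquad x'=c_{n,j}p_{n,j}v_b,\qquad x''=x'-t_j\eta_j/\sqrt{n_j}.
\end{align*}
Split $\sqrt{n_j}(\PP_{n,j}-\overline\PP_{n,j})f_{\tau,v}$ at the conditional mean given $\eta_j$. The first term is the empirical process of the i.i.d.\ pairs $(e_{i,j},Z_{i,j})$, evaluated at the function indexed by $(\tau,x,x'')$. These functions form a bounded VC-type class, which is Donsker. The $L^2$ distance between those indexed by $(\tau,x,x'')$ and $(\tau,z_\tau,0)$ is at most $(|x-z_\tau|+|x''|)^{1/2}$. The first term is therefore asymptotically equicontinuous at $v=0$, uniformly in $\tau$, and at $v=0$ it converges to $\mathbb B_j$ jointly with, and independently of, $\eta$. The conditional mean is $-\frac12[F_N(x+x'')-F_N(x-x'')]$. By a Taylor expansion, the second term equals
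\begin{align*}
\tfrac12t_j\eta_j\left[f_N(x+x')+f_N(x-x')\right]+O_p(n^{-1/2}),
\end{align*}
uniformly in $(\tau,v)$. As $f_N$ is Lipschitz, Assumptions \ref{ass:smooth}(i) and \ref{ass:clt}(ii) follow, with the stated $\zeta_j$.

The estimator $\hat\gamma^r(\tau)$ is the average of the sample $\tau$-quantiles of $y_{i,j}$ in the two groups $Z_{i,j}=\pm1$. Because $\max_{i,j}|y_{i,j}-e_{i,j}|=O_p(n^{-1/2})$, these differ by $O_p(n^{-1/2})$ from sample quantiles of i.i.d.\ standard normal variables, uniformly on $\Upsilon$. This gives Assumption \ref{ass:smooth}(iii).

If $t=0$, the processes $N_j(\tau)=\kappa_\Upsilon\mathbb B_j(\tau)/f_N(z_\tau)$, $j\in\mathcal J_s$, are i.i.d. A sum $\sum_jw_jN_j$ then has the law of $\|w\|_2$ times one of them. Hence $\sigma^2\leq\EE\sup_{[0,1]}\mathbb B_1^2\leq1$, where we use $\PP(\sup_{[0,1]}|\mathbb B_1|>y)\leq2e^{-2y^2}$.

It remains to check the further conditions of WZ, with $\mathcal B=[-1,1]$ and weighting matrix one. The empirical process argument above applies equally to the score of the intercept. The regressors $(1,Z_{i,j})$ are bounded and orthonormal, and $f_N$ is bounded, Lipschitz, and positive. The population check loss is therefore smooth and coercive, with a Hessian that is uniformly positive definite on compact sets. The sample check loss converges to it uniformly on compact sets, because the check function is Lipschitz and $\max_{i,j}|y_{i,j}-e_{i,j}|=o_p(1)$. These facts give their Assumptions 1--3. For their Assumption 4, the population moment function of $(b,r)$ is an invertible affine image of $(A_+,A_-)$, where
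\begin{align*}
A_\pm(b,r)=\sum_{j\in[J]}\frac{n_j}nF_N\left(r\pm p_{n,j}(b-\beta_n)\right).
\end{align*}
Since $p\neq0$, the function $A_+$ has positive derivatives in $b$ and $r$, while $A_-$ has a negative derivative in $b$ and a positive one in $r$. The map is thus injective, and its Jacobian determinant is bounded away from zero on compact sets. In particular, it sends a compact rectangle to a simply connected set. Finally, $\sum_j\xi_jQ_{\Phi,X,j}(\tau)=f_N(z_\tau)\sum_j\sqrt{\xi_j}\,p_j$ is bounded away from zero on $\Upsilon$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abadie, A., J. Gu, and S. Shen (2024): ``Instrumental variable estimation with first-stage heterogeneity,'' \emph{Journal of Econometrics}, 240.

Andrews, D. W. K. and X. Shi (2013): ``Inference based on conditional moment inequalities,'' \emph{Econometrica}, 81, 609--666.

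Canay, I. A., J. P. Romano, and A. M. Shaikh (2017): ``Randomization tests under an approximate symmetry assumption,'' \emph{Econometrica}, 85, 1013--1030.

Canay, I. A., A. Santos, and A. M. Shaikh (2021): ``The wild bootstrap with a `small' number of `large' clusters,'' \emph{Review of Economics and Statistics}, 103, 346--363.

Chernozhukov, V. and C. Hansen (2006): ``Instrumental quantile regression inference for structural and treatment effect models,'' \emph{Journal of Econometrics}, 132, 491--525.

Hagemann, A. (2017): ``Cluster-robust bootstrap inference in quantile regression models,'' \emph{Journal of the American Statistical Association}, 112, 446--456.

Hagemann, A. (2023): ``Inference on quantile processes with a finite number of clusters,'' arXiv:2301.04687.

Halkiewicz, S. M. S. (2026): ``Exact inference in fixed-effect regressions with concentrated identifying variation,'' arXiv:2608.04839.

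Ibragimov, R. and U. K. M\"uller (2010): ``$t$-statistic based correlation and heterogeneity robust inference,'' \emph{Journal of Business \& Economic Statistics}, 28, 453--468.

Kline, P. and A. Santos (2012): ``A score based approach to wild bootstrap inference,'' \emph{Journal of Econometric Methods}, 1, 23--41.

Kojevnikov, D. and K. Song (2023): ``Some impossibility results for inference with cluster dependence with large clusters,'' \emph{Journal of Econometrics}, 237; arXiv:2109.03971.

Newey, W. K. and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' in \emph{Handbook of Econometrics}, vol.~4, 2111--2245.

P\"otscher, B. M. and D. Preinerstorfer (2025): ``Valid heteroskedasticity robust testing,'' \emph{Econometric Theory}, 41.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Vovk, V. and R. Wang (2021): ``E-values: Calibration, combination and applications,'' \emph{Annals of Statistics}, 49, 1736--1754.

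Wang, H. and A. Ramdas (2025): ``Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance,'' \emph{Sequential Analysis}, 44, 56--110.

Wang, W. and Y. Zhang (2024a): ``Gradient wild bootstrap for instrumental variable quantile regressions with weak and few clusters,'' arXiv:2408.10686.

Wang, W. and Y. Zhang (2024b): ``Wild bootstrap inference for instrumental variables regressions with weak and few clusters,'' \emph{Journal of Econometrics}, 241; arXiv:2108.13707.

Wasserman, L., A. Ramdas, and S. Balakrishnan (2020): ``Universal inference,'' \emph{Proceedings of the National Academy of Sciences}, 117, 16880--16890.

\endgroup
\end{document}
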